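\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{bookmark}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\renewcommand{\P}{\mathbb{P}}

\begin{document}

\title{A short proof of Fresen's concentration inequalities for Weibull and power tails}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Fresen's concentration inequalities for $f(X)$ about
its median. Here $f:\R^n\to\R$ is differentiable, and $X$ has independent
coordinates whose quantile functions obey a local Lipschitz bound of Weibull
type ($0<q<1$) or of power type ($q>2$). All four inequalities come from one
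application of classical Gaussian concentration, together with H\"older's
inequality, Markov's inequality and the union bound. Three of them come out in
a slightly stronger form.
\end{abstract}

\tableofcontents

\section{Results}

We use the notation of \cite{FrII}. For a real function $g$ on an open
interval, $Lip(g,s)$ is the limit, as $\varepsilon\to0^+$, of the Lipschitz
constant of $g$ on $(s-\varepsilon,s+\varepsilon)$. The standard normal density
and distribution function are $\phi$ and $\Phi$. Throughout,
$X=(X_i)_1^n$ has independent real coordinates, with quantile functions
\[
F_i^{-1}(s)=\inf\left\{x\in\R:\P\{X_i\le x\}\ge s\right\},\qquad 0<s<1,
\]
and $f:\R^n\to\R$ is differentiable. For $1\le s\le\infty$ put
\begin{equation}
a_i=\sup_{x\in\R^n}|\partial_if(x)|,\qquad
Lip_s^\sharp(f)=\left|(a_i)_1^n\right|_s,\qquad
Lip_s(f)=\sup_{x\in\R^n}|\nabla f(x)|_s. \label{def lip}
\end{equation}
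In particular $Lip_\infty^\sharp(f)=Lip_\infty(f)=\max_i a_i$. We assume that
this number is positive and finite, since otherwise there is nothing to prove.

Theorems \ref{weibull} and \ref{power} below contain the two main results of
Fresen \cite[Theorems 1 and 2]{FrII}, under the same hypotheses. The
contribution of this note is the proof.

\subsection{Weibull tails}

\begin{theorem}\label{weibull}
Let $0<q<1$, and suppose that
\begin{equation}
Lip\left(F_i^{-1}\circ\Phi,s\right)\le(1+|s|)^{-1+2/q}
\qquad(1\le i\le n,\ s\in\R). \label{hyp W}
\end{equation}
Then for every $t>0$,
\begin{equation}
\P\left\{|f(X)-\M f(X)|>t\right\}\le
2\exp\left(-c_q\min\left\{\left(\frac{t}{Lip_2^\sharp(f)}\right)^2,
\left(\frac{t}{Lip_\infty^\sharp(f)}\right)^q\right\}\right) \label{W1}
\end{equation}
and, with $L=\log\left(e+n/t^{-2+4/q}\right)$,
\begin{equation}
\P\left\{|f(X)-\M f(X)|>C_q\left(tL^{1/q-1/2}Lip_2(f)
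+t^{2/q}Lip_\infty(f)\right)\right\}\le2e^{-t^2/2}. \label{W2}
\end{equation}
\end{theorem}

\bigskip

\textbf{Comments for Theorem \ref{weibull}}

\bigskip

\noindent$\bullet$ \textit{Comment 1:} Inequality (\ref{W1}) is exactly as in
\cite{FrII}. In the version of (\ref{W2}) proved there, the factor
$L^{1/q-1/2}$ multiplies both terms. Since $L\ge1$, that version follows from
(\ref{W2}).

\bigskip

\noindent$\bullet$ \textit{Comment 2:} For linear $f$, (\ref{W1}) goes back to
the moment estimates of Hitczenko, Montgomery-Smith and Oleszkiewicz
\cite{HMO}; see also \cite{FrI}. The linear case is an ingredient of the proof
in \cite{FrII}, but it is not needed here.

\bigskip

\noindent$\bullet$ \textit{Comment 3:} Earlier nonlinear bounds, in terms of
$Lip_2(f)$ alone, are due to Barthe, Cattiaux and Roberto
\cite[Example 5.4]{BCR}. For $1\le q\le2$, two-level bounds follow from the set
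enlargement inequalities of Talagrand \cite{Tal94} and Gozlan \cite{Goz}, as
explained in \cite{FrII}. Our argument for $q<1$ also enlarges a set, but does
so in Gauss space.

\subsection{Power tails}

\begin{theorem}\label{power}
Let $2<q<\infty$, and suppose that
\begin{equation}
Lip\left(F_i^{-1},s\right)\le\min\{s,1-s\}^{-1-1/q}
\qquad(1\le i\le n,\ 0<s<1). \label{hyp P}
\end{equation}
Then for every $t>0$,
\begin{equation}
\P\left\{|f(X)-\M f(X)|>C_q\left(t\,Lip_2^\sharp(f)
+e^{t^2/(2q)}Lip_q^\sharp(f)\right)\right\}\le32e^{-t^2/2} \label{P1}
\end{equation}
and, whenever $2q/(q-2)<p<\infty$,
\begin{equation}
\P\left\{|f(X)-\M f(X)|>C_{p,q}Lip_p(f)\left(t\,n^{1/2-1/p}
+n^{1/q}e^{t^2/(2q)}\right)\right\}\le32e^{-t^2/2}. \label{P2}
\end{equation}
\end{theorem}

\bigskip

\textbf{Comments for Theorem \ref{power}}

\bigskip

\noindent$\bullet$ \textit{Comment 1:} In \cite{FrII} both inequalities have
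$te^{t^2/(2q)}$ in place of $e^{t^2/(2q)}$ in the deviation, and an unspecified
universal constant in place of $32$. Those statements follow from (\ref{P1})
and (\ref{P2}) when $t\ge1$. When $t<1$ they hold because $32e^{-t^2/2}>1$.

\bigskip

\noindent$\bullet$ \textit{Comment 2:} Inequality (\ref{P1}) is of Fuk-Nagaev
type. Since it involves only the coordinatewise bounds $a_i$, it can also be
approached with martingales, see Dedecker and Fan \cite{DF} and Rio \cite{Rio},
and we make no claim that the removal of the factor $t$ from it is new. For
functions that are Lipschitz in the Euclidean norm, see the tail bounds of
\cite[Example 5.3]{BCR} and the variance bounds of Feng \cite{Feng}.

\bigskip

\underline{Notation and conventions}

The symbol $\M$ stands for any median, $|\cdot|=|\cdot|_2$ is the Euclidean
norm, and $x_+=\max\{x,0\}$. The positive constants $c_q$, $C_q$, $C_{p,q}$
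depend only on their subscripts and may change from line to line. We write
$\gamma$ for the standard Gaussian measure on $\R^n$, and $Z=(Z_i)_1^n$ for a
random vector with law $\gamma$.

\section{Proofs}

\subsection{Outline of the method}

As in \cite{FrII}, put $T_i=F_i^{-1}\circ\Phi$ and $Tz=(T_i(z_i))_1^n$. Then
$TZ$ has the law of $X$, so we may take $f(X)=\psi(Z)$ with $\psi=f\circ T$.

The proof in \cite{FrII} continues with Pisier's inequality \cite{Pis} and a
tail comparison under convex majorization \cite{FrConv}. This requires a bound
for $|\nabla\psi(Z)|$ at every probability level $e^{-t^2/2}$. That bound comes
from the linear case of (\ref{W1}) and from the estimates for order statistics
and weighted heavy tailed sums in \cite{FrLin}. We use none of these results.

Instead we compare two points. Outside a set of measure $e^{-t^2/2}$, every $z$
lies within distance $3t$ of a point $y$ in any prescribed set of measure
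$1/4$. We are therefore free to ask that $\psi(y)$ be at most the median and
that the slope of $\psi$ at $y$ be of typical size. For this, a second moment
bound on the slope is enough. What remains is the error made by treating $T$ as
linear between $y$ and $z$. For Weibull tails this error has a deterministic
bound. For power tails it involves at most $9t^2$ coordinates, and the union
bound controls it.

Enlarging a set of typical points is a classical device. We have borrowed it
from Borell's treatment of Gaussian chaos, see \cite[Section 3.2]{LT}. Close
relatives of Proposition \ref{two points} below are the generalized Fernique
theorem of Friz and Oberhauser \cite{FO} and its extension to a square
integrable random slope by Riedel \cite{Rie}. Restriction to a good set is also
used in \cite{BNT} and \cite{FrI}. Treating the few largest coordinates
separately is in the spirit of Talagrand \cite{Tal89}.

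\subsection{A small lemma}

\begin{lemma}\label{integrate}
Let $g$ be a real function on an open interval $J$, and suppose that
$Lip(g,s)\le\omega(s)$ on $J$, where $\omega:J\to[0,\infty)$ is continuous.
Then $|g(v)-g(u)|\le\int_u^v\omega(s)\,ds$ for all $u\le v$ in $J$.
\end{lemma}

\begin{proof}
The function $g$ is locally Lipschitz, hence absolutely continuous on $[u,v]$,
and $|g'|\le\omega$ wherever $g'$ exists.
\end{proof}

\bigskip

In particular, each $T_i$ is continuous under either (\ref{hyp W}) or
(\ref{hyp P}).

\subsection{The tool: comparing two points}

We need Gaussian concentration only in the following classical form.

\begin{proposition}\label{gauss}(see Maurey \cite{Mau})
If $r\ge0$ and $A,B\subseteq\R^n$ are Borel sets with $|y-z|\ge r$ for all
$y\in A$ and $z\in B$, then $\gamma(A)\gamma(B)\le e^{-r^2/4}$.
\end{proposition}

\begin{proof}
We recall the standard argument. The Pr\'ekopa-Leindler inequality (see
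\cite{Gar}) says that nonnegative integrable functions on $\R^n$ with
$m(\frac{y+z}{2})^2\ge u(y)v(z)$ for all $y,z$ satisfy
$(\int m)^2\ge\int u\int v$. The density $\phi_n$ of $\gamma$ obeys
$\phi_n(y)\phi_n(z)=\phi_n(\frac{y+z}{2})^2e^{-|y-z|^2/4}$, so we may take
$u=\phi_n1_A$, $v=\phi_n1_B$ and $m=e^{-r^2/8}\phi_n$.
\end{proof}

\bigskip

Given a continuous weight $w:\R\to(0,\infty)$, define the slope and its
quadratic mean by
\[
N(y)=\sup_{x\in\R^n}\left(\sum_{i=1}^n|\partial_if(x)|^2w(y_i)^2\right)^{1/2},
\qquad\sigma=\left(\E N(Z)^2\right)^{1/2},
\]
and define the error by
\[
\rho(y,z)=\sum_{i=1}^na_i\Big(|T_i(z_i)-T_i(y_i)|-w(y_i)|z_i-y_i|\Big)_+.
\]
The function $N$ is a supremum of continuous functions, so it is Borel. Since
$|\partial_if|\le a_i$,
\begin{equation}
\sigma\le\left(\E w(Z_1)^2\right)^{1/2}Lip_2^\sharp(f). \label{sigma sharp}
\end{equation}

\begin{proposition}\label{two points}
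Let $t\ge1$, $D\ge0$ and $\sigma<\infty$, and let $H\subseteq\R^n$ be a Borel
set with $\gamma(H^c)\le1/8$. Suppose that $\rho(y,z)\le D$ for all $y,z\in H$
with $|z-y|\le3t$. Then
\[
\P\left\{|f(X)-\M f(X)|>9t\sigma+D\right\}\le2e^{-t^2/2}+\gamma(H^c).
\]
\end{proposition}

\begin{proof}
Write $M=\M f(X)$, and let
\[
A=\{y\in H:\psi(y)\le M,\ N(y)\le3\sigma\},\qquad
B=\{z\in H:\psi(z)>M+9t\sigma+D\}.
\]
By Markov's inequality, $\gamma(A)\ge\frac12-\frac18-\frac19>\frac14$. Suppose
that $y\in A$, $z\in H$ and $|z-y|\le3t$. The mean value theorem for $f$ on the
segment from $Ty$ to $Tz$ gives a point $\xi$ such that
\begin{align*}
\psi(z)-\psi(y)&=\sum_{i=1}^n\partial_if(\xi)\left(T_i(z_i)-T_i(y_i)\right)\\
&\le\sum_{i=1}^n|\partial_if(\xi)|\,w(y_i)\,|z_i-y_i|+\rho(y,z)\\
&\le N(y)|z-y|+\rho(y,z)\le9t\sigma+D,
\end{align*}
where the last line uses the Cauchy-Schwarz inequality. Hence $z\notin B$. So
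$A$ and $B$ are at least $3t$ apart, and Proposition \ref{gauss} gives
$\gamma(B)\le4e^{-9t^2/4}\le e^{-t^2/2}$, because $t\ge1$ and $e^{7/4}>4$.
Replacing $f$ by $-f$ leaves $N$ and $\rho$ unchanged, and gives the same bound
for $\{z\in H:\psi(z)<M-9t\sigma-D\}$. Adding $\gamma(H^c)$ completes the
proof.
\end{proof}

\subsection{Proof of Theorem \protect\ref{weibull}}

Let $\beta=-1+2/q>1$ and $w(s)=2^\beta(1+|s|)^\beta$. By (\ref{hyp W}) and
Lemma \ref{integrate}, for all $s,h\in\R$,
\[
|T_i(s+h)-T_i(s)|\le|h|\left(1+|s|+|h|\right)^\beta
\le w(s)|h|+2^\beta|h|^{2/q}.
\]
As $2/q>2$, it follows that for all $y,z\in\R^n$,
\[
\rho(y,z)\le2^\beta Lip_\infty(f)\sum_{i=1}^n|z_i-y_i|^{2/q}
\le2^\beta Lip_\infty(f)\,|z-y|^{2/q}.
\]
By (\ref{sigma sharp}) we have $\sigma\le C_qLip_2^\sharp(f)<\infty$, so
Proposition \ref{two points} with $H=\R^n$ yields
\begin{equation}
\P\left\{|f(X)-\M f(X)|>9t\sigma+C_qt^{2/q}Lip_\infty(f)\right\}
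\le2e^{-t^2/2} \label{W master}
\end{equation}
for $t\ge1$. This also holds for $0<t<1$, where the right side exceeds $1$.

\bigskip

\noindent\textit{Proof of (\ref{W1}).} By (\ref{W master}) and the bound on
$\sigma$, there is $K\ge1$, depending only on $q$, such that for all $s>0$,
\[
\P\left\{|f(X)-\M f(X)|>K\max\left\{s\,Lip_2^\sharp(f),\,
s^{2/q}Lip_\infty^\sharp(f)\right\}\right\}\le2e^{-s^2/2}.
\]
The threshold equals $t$ when
\[
s=\min\left\{\frac{t}{K\,Lip_2^\sharp(f)},
\left(\frac{t}{K\,Lip_\infty^\sharp(f)}\right)^{q/2}\right\},
\]
and this choice gives (\ref{W1}) with $c_q=1/(2K^2)$.

\bigskip

\noindent\textit{Proof of (\ref{W2}).} Recall that
$L=\log(e+nt^{-2\beta})\ge1$. We split the sum defining $N(y)$ according to
whether $|y_i|\le2\sqrt L$ or $|y_i|>2\sqrt L$. In the second case
$e^{y_i^2/4-L}\ge1$, so
\[
N(y)^2\le w(2\sqrt L)^2Lip_2(f)^2
+Lip_\infty(f)^2\,e^{-L}\sum_{i=1}^nw(y_i)^2e^{y_i^2/4}.
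\]
Now $w(2\sqrt L)^2\le C_qL^\beta$, $\E\big[w(Z_1)^2e^{Z_1^2/4}\big]\le C_q$ and
$ne^{-L}\le t^{2\beta}$. Taking expectations,
\[
\sigma\le C_q\left(L^{\beta/2}Lip_2(f)+t^\beta Lip_\infty(f)\right).
\]
Since $\beta/2=1/q-1/2$ and $1+\beta=2/q$, substituting this into
(\ref{W master}) gives (\ref{W2}).\ \rule{0.5em}{0.5em}

\subsection{Proof of Theorem \protect\ref{power}}

We may assume that $32e^{-t^2/2}\le1$, and then $t\ge1$. By (\ref{hyp P}),
Lemma \ref{integrate} and a change of variables,
\begin{equation}
|T_i(s')-T_i(s)|\le\int_s^{s'}\phi(x)\,\Phi(-|x|)^{-1-1/q}\,dx
\qquad(s\le s'). \label{increment}
\end{equation}

\noindent\textit{Short steps.} We have
$\Phi(-|x|)\ge\int_{|x|}^{|x|+1}\phi\ge\phi(|x|+1)$, so the integrand in
(\ref{increment}) is at most $e^{|x|+1/2}\phi(|x|+1)^{-1/q}$. Therefore
\begin{equation}
|T_i(s+h)-T_i(s)|\le w(s)|h|\quad\text{for }|h|\le1,\quad\text{where}\quad
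w(s)=e^{|s|+2}\phi(|s|+2)^{-1/q}. \label{short}
\end{equation}
As $w(s)=\exp\left(s^2/(2q)+O(1+|s|)\right)$, we have $\E w(Z_1)^r<\infty$ for
$0<r<q$. In particular $\sigma\le C_qLip_2^\sharp(f)<\infty$ by
(\ref{sigma sharp}).

\bigskip

\noindent\textit{Long steps.} Put $V_i(s)=a_i|T_i(s)-T_i(0)|$ and
$b=q\,Lip_q^\sharp(f)$. Evaluating the integral in (\ref{increment}) between
$0$ and $s$ gives $V_i(s)\le qa_i\Phi(-|s|)^{-1/q}$. Since $\Phi(-|Z_i|)$ is
uniform on $(0,1/2)$, for every $v>0$,
\[
\sum_{i=1}^n\P\{V_i(Z_i)>bv\}\le\sum_{i=1}^n2\left(\frac{qa_i}{bv}\right)^q
=2v^{-q}.
\]
Let $u=e^{t^2/(4q)}$, and let $H$ be the set of all $z$ such that none of the
numbers $V_i(z_i)$ exceeds $bu^2$ and at most one of them exceeds $bu$. By
independence and the union bound, over single indices and over pairs,
\[
\gamma(H^c)\le2u^{-2q}+\tfrac12\left(2u^{-q}\right)^2=4e^{-t^2/2}\le\tfrac18.
\]
Take $y,z\in H$ with $|z-y|\le3t$. The set $I=\{i:|z_i-y_i|>1\}$ has at most
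$9t^2$ elements, and by (\ref{short}) the indices outside $I$ contribute
nothing to $\rho(y,z)$. Using $t^2=4q\log u\le4qu$,
\[
\rho(y,z)\le\sum_{i\in I}\left(V_i(y_i)+V_i(z_i)\right)
\le2\left(bu^2+9t^2bu\right)\le(2+72q)\,bu^2.
\]
Proposition \ref{two points} now gives
\begin{equation}
\P\left\{|f(X)-\M f(X)|>9t\sigma+C_qe^{t^2/(2q)}Lip_q^\sharp(f)\right\}
\le6e^{-t^2/2}. \label{P master}
\end{equation}

\noindent\textit{Conclusion.} Inequality (\ref{P1}) follows from
(\ref{P master}) and $\sigma\le C_qLip_2^\sharp(f)$. For (\ref{P2}), define $r$
by $1/r=1/2-1/p$. The condition $2q/(q-2)<p<\infty$ says exactly that $2<r<q$.
H\"older's inequality gives
$N(y)\le Lip_p(f)\left(\sum_iw(y_i)^r\right)^{1/r}$, so
\[
\sigma\le\left(\E N(Z)^r\right)^{1/r}
\le Lip_p(f)\left(n\,\E w(Z_1)^r\right)^{1/r}
\le C_{p,q}\,n^{1/2-1/p}Lip_p(f).
\]
Also $Lip_q^\sharp(f)\le n^{1/q}Lip_\infty(f)\le n^{1/q}Lip_p(f)$. Substituting
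these two bounds into (\ref{P master}) gives (\ref{P2}).\ \rule{0.5em}{0.5em}

\end{document}
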